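\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sq}{\mathbin{\square}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\tilde}{\widetilde}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{No-Gambling Conditions for Distortion Risk Measures\\ beyond Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when agents with distortion risk measures have a finite inf-convolution over bounded, signed allocations on an atomless probability space, that is, when they cannot profit from a zero-sum bet. For two agents, Bernoulli bets are known to decide this question. We answer it for two agents with arbitrary distortion functions joined by any number of risk-averse agents. If the first two cannot profit from betting with each other, the value is finite exactly when each risk-averse distortion dominates the concave rearrangement of the taut string between the first distortion and the dual of the second. We also compute the inf-convolution of every distortion risk measure with its dual, and show that this finite value need not be attained. For three or more arbitrary agents, no restricted class of bets suffices: a family of normalized bets detects gambling in all markets with polynomial distortions if and only if it is dense in the Wasserstein distance between marginals. For three continuous piecewise-linear distortions given in binary, finiteness is coNP-complete, even if one distortion is concave apart from a single kink.
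\end{abstract}

\section{Introduction}

Risk-averse agents with a common belief gain nothing from betting against each other, and their risk-sharing problem is well understood; see \cite{JST08}. Without risk aversion, a zero-sum bet may benefit all participants. For distortion risk measures, such a bet can be scaled without limit, so the inf-convolution is $-\infty$ and no allocation is Pareto optimal. Whether this happens is the first thing to settle about an unconstrained market.

\citet[Theorem 2]{GRW25} settled it for two agents. The inf-convolution is finite if and only if $h_1\ge\tilde h_2$, where $\tilde h(t)=1-h(1-t)$ is the dual distortion. In other words, only Bernoulli bets need to be checked. They read this condition as a comparison between the strengths of risk aversion and risk seeking. For the borderline pair $(h,\tilde h)$ of ``mirror'' agents, they computed the inf-convolution when $h$ is concave or convex. Their results lead to our question. Suppose that two agents cannot profit from betting with each other. \emph{How risk averse must a third agent be for this to remain true, and which bets must be checked if the third agent is arbitrary?}

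For more than two agents, explicit answers are available for particular shapes. These include Range Value-at-Risk \citep{ELW18}, convex distortions \citep{GRW24}, and averages of quantiles over two tails \citep{LLT25}. For general distortions, \citet[Theorem 5]{Assa15} expressed finiteness through all coherent majorants of the agents' risk measures, which leaves an infinite family of convex problems to check. Other work avoids the issue by constraining the allocations; see \cite{GRW26}. Related no-betting results were obtained by \cite{BCGT00} for multiple priors and by \cite{BBG24} for two rank-dependent agents with strictly concave utilities.

We answer both parts of the question, for bounded signed allocations on an atomless space. Let $h_1\ge\tilde h_2$ be arbitrary, possibly discontinuous. Pull a string taut between the graphs of $\tilde h_2$ and $h_1$, and sort its slopes in decreasing order to obtain a concave distortion $c$. Without aggregate risk, the pair offers any group of risk-averse agents the same total gain as one risk-seeking agent with distortion $\tilde c$ (Theorem~\ref{th:red}). Hence agents with concave distortions can join without creating a profitable bet exactly when their distortions dominate $c$ (Theorem~\ref{th:crit}). For mirror agents, the replacement by $\tilde c$ is exact for every bounded aggregate risk and every $h$ (Theorem~\ref{th:mirror}), although an optimal allocation may fail to exist.

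With three or more arbitrary agents, essentially every bet must be checked. Given any nonconstant bet, there are nearly risk-neutral agents with polynomial distortions who can profit, but only from bets whose normalized marginals are close to the given ones (Theorem~\ref{th:dense}). Moreover, for piecewise-linear distortions given in binary, allowing one convex kink in the third distortion makes finiteness coNP-complete (Theorem~\ref{th:np}).

Several of our tools are classical. The taut string and the minimality of its slopes in the majorization order go back to \cite{Dantzig71} and \cite{Veinott71}, and its one-sided form is the envelope used in quantile optimization \citep{XZ16}. The inequality behind Theorem~\ref{th:mirror} is the commutative case of Lidskii's theorem \citep[Chapter III]{Bhatia97}. A finite-state counterpart of that theorem is implicit in the Clarke differential of a Choquet integral computed by \cite{GMM04}.

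Section~\ref{sec:2} sets up the problem, and Section~\ref{sec:3} constructs the string and proves the reduction. Section~\ref{sec:4} treats markets with two general agents, and Section~\ref{sec:5} treats three or more. Section~\ref{sec:6} concludes.

\section{Problem formulation}\label{sec:2}

Fix an atomless probability space $(\Omega,\mathcal F,\p)$. Risks belong to $L^\infty$, and positive values are losses. We write $[n]=\{1,\dots,n\}$, $|E|$ for the Lebesgue measure of $E\subseteq[0,1]$, and $U$ for a uniform random variable on $[0,1]$. Monotonicity is meant in the weak sense. Let
\[
S_X(x)=\p(X>x),\qquad q_X(t)=\inf\{x:S_X(x)\le t\},\quad t\in(0,1).
\]
Thus $q_X$ is decreasing and $q_X(t)=\mathrm{VaR}_t(X)$. Every $X$ equals $q_X(U)$ for a suitable $U$ \citep[Lemma A.32]{FS16}. We write $X\lcx Y$ if $\E[\varphi(X)]\le\E[\varphi(Y)]$ for all convex $\varphi$. A functional $\rho:L^\infty\to\R$ is \emph{risk averse} if $X\lcx Y$ implies $\rho(X)\le\rho(Y)$.

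Let $\cH$ be the set of increasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For $h\in\cH$, the distortion risk measure is
\[
\rho_h(X)=\int_0^\infty h(S_X(x))\dd x+\int_{-\infty}^0\big(h(S_X(x))-1\big)\dd x .
\]
It is monotone, translation invariant, positively homogeneous, comonotonic additive, and $1$-Lipschitz on $L^\infty$. It satisfies $\rho_h(-X)=-\rho_{\tilde h}(X)$, and $\rho_h(X)=\int_0^1q_Xh'\dd t$ when $h$ is absolutely continuous. If $h$ is concave, then $\rho_h$ is subadditive and risk averse. See \cite{WWW20} for these facts. We also use the rearrangement inequalities
\begin{equation}\label{eq:rearr}
\E[YZ]\le\int_0^1q_Yq_Z\dd t,\qquad q_Z(U)-q_Y(U)\lcx Z-Y,\qquad Y,Z\in L^\infty .
\end{equation}
Both hold because the comonotonic coupling maximizes the expectation of a continuous supermodular function \citep{Tchen80}.

Let $\mathbb A_n(X)$ be the set of $(X_1,\dots,X_n)\in(L^\infty)^n$ with sum $X$. Given $\rho_1,\dots,\rho_n$, the \emph{cost} of such an allocation is $\sum_i\rho_i(X_i)$. The inf-convolution $\rho_1\sq\cdots\sq\rho_n(X)$ is the infimum of the cost over $\mathbb A_n(X)$, and an allocation attaining it is \emph{optimal}. For distortion risk measures, optimality is equivalent to Pareto optimality \citep[Proposition 1]{ELW18}.

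A \emph{bet} is an element of $\mathbb A_n(0)$, and it is \emph{profitable} if its cost is negative. The market $(h_1,\dots,h_n)\in\cH^n$ is \emph{stable} if it has no profitable bet. The functional $R=\rho_{h_1}\sq\cdots\sq\rho_{h_n}$ satisfies $R(0)\in\{0,-\infty\}$ and
\[
R(0)-\|X\|_\infty\le R(X)\le R(0)+\|X\|_\infty .
\]
Therefore $R$ is finite everywhere in a stable market, and identically $-\infty$ otherwise.

\section{Problem reduction}\label{sec:3}

\subsection{The taut string}

A \emph{system} $I$ is a finite, possibly empty, family of intervals $[a_j,b_j]$ with
\begin{equation}\label{eq:system}
0\le a_1\le b_1\le a_2\le\dots\le a_m\le b_m\le1 .
\end{equation}
We also write $I$ for their union. For $h,h_1,h_2\in\cH$, put
\[
h[I]=\sum_{j=1}^m\big(h(b_j)-h(a_j)\big),\qquad G(I)=\sum_{j=1}^m\big(\tilde h_2(b_j)-h_1(a_j)\big).
\]
The number $G(I)$ is a price that agents 1 and 2 can jointly pay for a unit gain on the event $\{U\in I\}$. Indeed, for systems $I_1,\dots,I_r$, weights $\theta_k\ge0$ and $x\in\R$, let
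\[
X_1=\sum_{k=1}^r\theta_k\sum_{[a,b]\in I_k}\id_{\{U<a\}},\qquad
X_2=-x-\sum_{k=1}^r\theta_k\sum_{[a,b]\in I_k}\id_{\{U<b\}} .
\]
Comonotonic additivity gives
\begin{equation}\label{eq:ladder}
X_1+X_2=-x-\sum_{k=1}^r\theta_k\id_{\{U\in I_k\}},\qquad
\rho_{h_1}(X_1)+\rho_{h_2}(X_2)=-x-\sum_{k=1}^r\theta_kG(I_k).
\end{equation}

For $h\in\cH$, let $h'$ be its almost everywhere derivative and $s_h=1-\int_0^1h'\dd t$. The \emph{concave rearrangement} of $h$ is given by $h^\downarrow(0)=0$ and
\[
h^\downarrow(p)=s_h+\max_{|E|=p}\int_Eh'\dd t=s_h+\int_0^pq_{h'(U)}\dd t,\qquad p\in(0,1].
\]
It is a concave element of $\cH$, obtained by sorting the slopes of $h$ in decreasing order and moving any singular mass to the origin. Its dual is the convex distortion $h^\uparrow$ with
\[
h^\uparrow(p)=\min_{|E|=p}\int_Eh'\dd t\quad\text{for }p<1,\qquad h^\uparrow(1)=1 .
\]
The following lemma is proved in Appendix~\ref{app}.

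\begin{lemma}\label{lem:rearr}
Let $h\in\cH$. Every system satisfies $h[I]\le h^\downarrow(|I|)$. Conversely, for $0<p_1<\dots<p_r\le1$ and $\varepsilon>0$, there are systems $I_1\subseteq\dots\subseteq I_r$ with $|I_k|=p_k$ and $h[I_k]\ge h^\downarrow(p_k)-\varepsilon$ for all $k$.
\end{lemma}

For the rest of this section, assume $h_1\ge\tilde h_2$. The \emph{corridor} is the set $\{h\in\cH:\tilde h_2\le h\le h_1\}$, and the \emph{threshold} of the pair is
\begin{equation}\label{eq:c}
c=\inf\{g\in\cH: g\text{ is concave and }g(|I|)\ge G(I)\text{ for every system }I\},
\end{equation}
where the infimum is pointwise. If $h$ is in the corridor, then $G(I)\le h[I]\le h^\downarrow(|I|)$. Hence the set in \eqref{eq:c} is nonempty, $c$ is a concave element of $\cH$, and
\begin{equation}\label{eq:cle}
c\le h^\downarrow\quad\text{for every $h$ in the corridor.}
\end{equation}

A \emph{grid} is a finite subset of $[0,1]$ containing $0$ and $1$. For a grid $P$, let $\tau_P$ minimize $\int_0^1(\tau')^2\dd t$ over the continuous functions $\tau$ that are affine between consecutive points of $P$ and satisfy $\tilde h_2\le\tau\le h_1$ on $P$. This is the classical taut string through the gates $[\tilde h_2(t),h_1(t)]$, $t\in P$. Since our distortions may jump, we prove the properties that we need.

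\begin{lemma}\label{lem:string}
Let $h_1,h_2\in\cH$ satisfy $h_1\ge\tilde h_2$.
\begin{enumerate}
\item[(i)] For every grid $P$, we have $\tau_P\in\cH$. For $\lambda\in\R$, the system $I_\lambda$ of maximal intervals on which $\tau_P'>\lambda$ a.e.\ satisfies $G(I_\lambda)=\tau_P[I_\lambda]=\tau_P^\downarrow(|I_\lambda|)$.
\item[(ii)] We have $\tau_P^\downarrow\le c$ for every $P$, and $\tau_P^\downarrow\to c$ pointwise along some sequence of grids.
\item[(iii)] There is a $\tau$ in the corridor with $\tau^\downarrow=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t\in P\cap(0,1)$, and let $w_-$ and $w_+$ be the slopes to the left and right of $t$. The derivative of the objective with respect to $\tau(t)$ is $2(w_--w_+)$. Thus $\tau_P(t)=h_1(t)$ if $w_-<w_+$, and $\tau_P(t)=\tilde h_2(t)$ if $w_->w_+$. Both equalities hold at $0$ and $1$. A maximal interval $[a,b]$ of negative slope would therefore satisfy $\tau_P(a)=\tilde h_2(a)\le h_1(b)=\tau_P(b)$, which is impossible. So $\tau_P\in\cH$. Likewise, every $[a,b]\in I_\lambda$ has $\tau_P(a)=h_1(a)$ and $\tau_P(b)=\tilde h_2(b)$, which gives $G(I_\lambda)=\tau_P[I_\lambda]$. The last equality holds because $I_\lambda$ carries the largest slopes.

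(ii) The function $\tau_P^\downarrow$ is affine between consecutive values of $|I_\lambda|$, and these values include $0$ and $1$. By (i), it lies below every concave $g$ with $g(|I_\lambda|)\ge G(I_\lambda)$ for all $\lambda$. In particular, $\tau_P^\downarrow\le c$. Next, if a grid $Q$ contains the endpoints of a system $I$, then
\begin{equation}\label{eq:grid}
G(I)\le\tau_Q[I]\le\tau_Q^\downarrow(|I|).
\end{equation}
It follows that $\tau_P^\downarrow\le\tau_Q^\downarrow$ when $P\subseteq Q$. Thus $\sup_P\tau_P^\downarrow$ is the supremum of a directed family of concave distortions, and is itself one. By \eqref{eq:grid} it belongs to the set in \eqref{eq:c}, so it equals $c$. Choose increasing grids along which convergence holds at every rational point. Convergence then holds everywhere, since the functions are increasing and $c$ is continuous on $(0,1)$.

(iii) Let $K_P$ be the set of $h\in\cH$ such that $\tilde h_2\le h\le h_1$ on $P$ and $h[I]\le c(|I|)$ for all systems $I$. It is closed in the compact product space $[0,1]^{[0,1]}$, it contains $\tau_P$, and $K_{P\cup Q}=K_P\cap K_Q$. Hence some $\tau$ belongs to every $K_P$. This $\tau$ is in the corridor, and Lemma~\ref{lem:rearr} gives $\tau^\downarrow\le c$. Now apply \eqref{eq:cle}.
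\end{proof}

We call any $\tau$ as in (iii) a taut string of the corridor. If $h_1$ and $\tilde h_2$ are continuous and piecewise linear with breakpoints in $P$, then $\tau_P$ lies in the corridor. In that case $c=\tau_P^\downarrow$ is found by solving one convex quadratic program and sorting the slopes.

\subsection{A representative risk-seeking agent}

In the next theorem, agents $3,\dots,n$ need not use distortion risk measures.

\begin{theorem}\label{th:red}
Let $h_1,h_2\in\cH$ satisfy $h_1\ge\tilde h_2$, and let $c$ be their threshold.
\begin{enumerate}
\item[(i)] We have $\rho_{h_1}\sq\rho_{h_2}\ge\rho_{\tilde c}$ on $L^\infty$.
\item[(ii)] If $\rho_3,\dots,\rho_n:L^\infty\to\R$ are risk averse, then
\begin{align*}
\rho_{h_1}\sq\rho_{h_2}\sq\rho_3\sq\cdots\sq\rho_n(0)
&=\rho_{\tilde c}\sq\rho_3\sq\cdots\sq\rho_n(0)\\
&=\sum_{i=3}^n\inf_{X\in L^\infty}\{\rho_i(X)-\rho_c(X)\}.
\end{align*}
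\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Y$ and $Z$ take finitely many values, and let the grid $P$ contain the ranges of $S_Y$ and $S_Z$. By \eqref{eq:rearr} and Lemma~\ref{lem:string}(ii),
\begin{align*}
\rho_{\tilde h_2}(Z)-\rho_{h_1}(Y)&\le\rho_{\tau_P}(Z)-\rho_{\tau_P}(Y)=\int_0^1(q_Z-q_Y)\tau_P'\dd t\\
&\le\rho_{\tau_P^\downarrow}\big(q_Z(U)-q_Y(U)\big)\le\rho_{\tau_P^\downarrow}(Z-Y)\le\rho_c(Z-Y).
\end{align*}
Equivalently, $\rho_{h_1}(Y)+\rho_{h_2}(-Z)\ge\rho_{\tilde c}(Y-Z)$. Uniform approximation extends this to all $Y,Z\in L^\infty$.

(ii) The first expression is at least the second by (i). The second is at least the third because
\[
\rho_{\tilde c}\Big(-\sum_{i=3}^nX_i\Big)=-\rho_c\Big(\sum_{i=3}^nX_i\Big)\ge-\sum_{i=3}^n\rho_c(X_i).
\]
It remains to bound the first expression by the third. Fix $Y_3,\dots,Y_n\in L^\infty$ and a grid $P$. The random variable $W=\tau_P'(U)$ takes finitely many values and has mean $1$. Choose a uniform $V$ with $W=q_W(V)$, and let
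\[
X_i=\E[q_{Y_i}(V)\mid W],\qquad i=3,\dots,n .
\]
Then $X_i\lcx Y_i$, each $X_i$ is an increasing function of $W$, and
\[
\E[WX_i]=\int_0^1q_Wq_{Y_i}\dd t=\rho_{\tau_P^\downarrow}(Y_i).
\]
We can therefore write $\sum_{i\ge3}X_i=x+\sum_k\theta_k\id_{\{W>\lambda_k\}}$ with $\theta_k\ge0$. Take $X_1,X_2$ from \eqref{eq:ladder} with the systems $I_{\lambda_k}$, so that $(X_1,\dots,X_n)$ is a bet. Lemma~\ref{lem:string}(i) gives $G(I_\lambda)=\E[W\id_{\{W>\lambda\}}]$. Hence this bet costs
\[
\sum_{i=3}^n\big(\rho_i(X_i)-\E[WX_i]\big)\le\sum_{i=3}^n\big(\rho_i(Y_i)-\rho_{\tau_P^\downarrow}(Y_i)\big).
\]
Along the grids of Lemma~\ref{lem:string}(ii), $\rho_{\tau_P^\downarrow}(Y_i)\to\rho_c(Y_i)$ by bounded convergence. Taking the infimum over each $Y_i$ completes the proof.
\end{proof}

The slope of the string acts as a pricing density. Agents 1 and 2 take counter-monotonic positions, and each risk-averse agent trades with them separately at this price. For instance, let $\rho_i(X)=\gamma_i\log\E[e^{X/\gamma_i}]$ with $\gamma_i>0$, and suppose that $c$ is continuous. By \eqref{eq:rearr} and the variational formula for relative entropy, the value in (ii) is
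\[
-(\gamma_3+\dots+\gamma_n)\int_0^1c'\log c'\dd t .
\]

\section{Two general agents}\label{sec:4}

\subsection{Entry of risk-averse agents}

We can now answer the first part of our question.

\begin{theorem}\label{th:crit}
Let $n\ge3$, let $h_1,h_2\in\cH$ be arbitrary, and let $h_3,\dots,h_n\in\cH$ be concave. Put $g=\min\{h_3,\dots,h_n\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] The market $(h_1,\dots,h_n)$ is stable.
\item[(ii)] For every $m\ge1$ and all $a_j,b_j$ as in \eqref{eq:system},
\begin{equation}\label{eq:test}
\sum_{j=1}^m\big(h_1(a_j)+h_2(1-b_j)\big)+g\Big(\sum_{j=1}^m(b_j-a_j)\Big)\ge m .
\end{equation}
\item[(iii)] We have $h_1\ge\tilde h_2$ and $g\ge c$, where $c$ is the threshold of $(h_1,h_2)$.
\item[(iv)] There is an $h\in\cH$ with $h_1\ge h$, $h_2\ge\tilde h$ and $g\ge h^\downarrow$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): Inequality \eqref{eq:test} says that $g(|I|)\ge G(I)$. Give $\id_{\{U\in I\}}$ to an agent $i\ge3$ with $h_i(|I|)=g(|I|)$, and split its negative between agents 1 and 2 as in \eqref{eq:ladder}. This bet costs $g(|I|)-G(I)$.

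(ii) $\Rightarrow$ (iii): The case $m=1$, $a_1=b_1$ gives $h_1\ge\tilde h_2$. Since $g$ is concave, \eqref{eq:c} gives $g\ge c$.

(iii) $\Rightarrow$ (i): With $\rho_i=\rho_{h_i}$, every infimum in Theorem~\ref{th:red}(ii) is zero.

(iii) $\Leftrightarrow$ (iv): The first two conditions in (iv) say that $h$ is in the corridor. Apply \eqref{eq:cle} and Lemma~\ref{lem:string}(iii).
\end{proof}

The threshold measures the joint appetite for gambling of two agents, neither of whom need be risk seeking. If $h_2$ is convex and $h_1\ge\tilde h_2$, then the systems $\{[0,p]\}$ and \eqref{eq:cle} give $\tilde c=h_2$, in agreement with \citet[Theorem 3(ii)]{GRW25}.

For $m=1$, condition \eqref{eq:test} requires $h_1(p_1)+h_2(p_2)+g(p_3)\ge1$ whenever $p_1+p_2+p_3=1$. This is the direct analogue of the two-agent criterion. The next example shows that it is not sufficient, and that no bound on $m$ is.

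\begin{example}[A risk-averse agent creates gambling]\label{ex:m}
Fix $M\ge2$. For $j=0,\dots,M-1$, let $\alpha_j=(4j+1)/(4M)$ and $\beta_j=(4j+3)/(4M)$. Agents 1 and 2 both use $M^{-1}\sum_j\mathrm{VaR}_{\alpha_j}$, so that
\[
h_1(t)=\frac1M\#\{j:t>\alpha_j\},\qquad\tilde h_2(t)=\frac1M\#\{j:t\ge\beta_j\}.
\]
The system $I$ of the intervals $[\alpha_j,\beta_j]$ has $|I|=1/2$ and $G(I)=1$, and $\tau(t)=2|I\cap[0,t]|$ lies in the corridor. Hence $c(p)=\min\{2p,1\}$. Let agent 3 have the concave distortion
\[
g(p)=\min\Big\{2p,\ p+\frac{M-1}{2M},\ 1\Big\}.
\]
Since $|\tau(t)-t|\le1/(4M)$, a system $J$ of at most $M-1$ intervals satisfies $G(J)\le\tau[J]\le g(|J|)$. Thus \eqref{eq:test} holds for all $m<M$. In particular, any two of the three agents satisfy the two-agent criterion. Yet $g(1/2)<1=c(1/2)$, so the market is unstable.
\end{example}

\subsection{Mirror agents}

When $h_2=\tilde h_1$, the corridor is a single function and the bound in Theorem~\ref{th:red}(i) becomes an equality.

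\begin{theorem}\label{th:mirror}
For every $h\in\cH$, we have $\rho_h\sq\rho_{\tilde h}=\rho_{h^\uparrow}$ on $L^\infty$.
\end{theorem}

\begin{proof}
Here $G(I)=h[I]$, and $c=h^\downarrow$ by Lemma~\ref{lem:string}(iii). Theorem~\ref{th:red}(i) gives ``$\ge$''. Both sides are $1$-Lipschitz, so it suffices to prove ``$\le$'' when $X$ takes finitely many values. Write $-X=x+\sum_{k=1}^r\theta_k\id_{A_k}$, where $\theta_k>0$ and $A_1\subseteq\dots\subseteq A_r$ have distinct positive probabilities $p_k$. Given $\varepsilon>0$, take the systems $I_k$ of Lemma~\ref{lem:rearr}. Since the space is atomless, there is a uniform $U$ with $\{U\in I_k\}=A_k$ a.s.\ for all $k$. The allocation in \eqref{eq:ladder} then sums to $X$ and costs at most
\[
-x-\sum_{k=1}^r\theta_k\big(h^\downarrow(p_k)-\varepsilon\big)=\rho_{h^\uparrow}(X)+\varepsilon\sum_{k=1}^r\theta_k .
\]
Let $\varepsilon\downarrow0$.
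\end{proof}

Thus a mirror pair always acts as one risk-seeking agent. \citet[Proposition 1]{GRW25} obtained this for concave or convex $h$. Taking $h'=\id_E/|E|$ for a Borel set $E$ of positive measure, we find that the averages of quantiles over $E$ and over $1-E$ have as inf-convolution the average over the lower tail of probability $|E|$. When $E$ is a union of two tails, this recovers, for two agents and bounded risks, the lower-tail formula of \cite{LLT25}.

The formula also lets us decide whether the infimum is attained.

\begin{proposition}\label{pr:attain}
Let $h\in\cH$ be absolutely continuous, with $h'(U)$ continuously distributed. For $X\in L^\infty$, define a.e.
\[
\psi(t)=q_X\big(|\{s:h'(s)<h'(t)\}|\big).
\]
If the agents $h$ and $\tilde h$ have an optimal allocation of $X$, then $\psi$ agrees a.e.\ with a function of bounded variation. The converse holds if there is a uniform random variable independent of $X$.
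\end{proposition}

\begin{proof}
The variable $\psi(U)$ has the law of $X$ and is a decreasing function of $h'(U)$. Hence $\int_0^1\psi h'\dd t=\rho_{h^\uparrow}(X)$.

Let $(Y,-Z)$ be optimal and $f=q_Y-q_Z$. Theorem~\ref{th:mirror} gives $\int_0^1(f-\psi)h'\dd t=0$, and \eqref{eq:rearr} gives $f(U)\lcx X$. For $E_\lambda=\{h'>\lambda\}$, it follows that
\[
\int_{E_\lambda}f\dd t\ge\int_{1-|E_\lambda|}^1q_{f(U)}\dd t\ge\int_{1-|E_\lambda|}^1q_X\dd t=\int_{E_\lambda}\psi\dd t .
\]
The function $\lambda\mapsto\int_{E_\lambda}(f-\psi)\dd t$ is therefore nonnegative. It is continuous and has integral zero over $[0,\infty)$, so it vanishes. Thus $\E[f(U)\mid h'(U)]=\psi(U)$, and
\[
\int_0^1(f-\psi)^2\dd t=\E[f(U)^2]-\E[X^2]\le0 .
\]
So $\psi=q_Y-q_Z$ a.e., and the right-hand side has bounded variation.

Conversely, let $\psi=y-z$ a.e., with $y$ and $z$ bounded and decreasing. Use the independent uniform variable to draw $V$ from the conditional law of $U$ given $\psi(U)=x$, evaluated at $x=X$. Then $V$ is uniform and $X=\psi(V)$. The allocation $(y(V),-z(V))$ costs $\int_0^1\psi h'\dd t$, so it is optimal.
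\end{proof}

\begin{example}[A stable market without a Pareto optimum]
Let $h'(t)=\kappa(1+e^{-1/t}\sin(1/t))$, where $\kappa$ normalizes $h(1)=1$. Then $h$ is smooth and strictly increasing. Since $h'$ is analytic and nonconstant on $(0,1)$, the variable $h'(U)$ is continuously distributed. Let $E=\{t\in(0,1):\sin(1/t)<0\}$ and $X=\id_A$ with $\p(A)=|E|$. Then $\psi=\id_E$ a.e., and no version of this function has bounded variation. Hence $X$ has no Pareto-optimal allocation between $h$ and $\tilde h$. The condition $h_1\ge\tilde h_2$ thus guarantees a finite value, but not an optimal allocation, even for a Bernoulli risk.
\end{example}

\section{Three or more general agents}\label{sec:5}

In Theorem~\ref{th:crit}, it suffices to check bets in which the third agent holds a Bernoulli risk. We now show that nothing similar is true once the third distortion is arbitrary.

Both results of this section penalize probability levels that lie off a grid. For a grid $P$ and $Y\in L^\infty$, let
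\[
\Delta_P(Y)=\int_\R\dist(S_Y(x),P)\dd x .
\]
Let $r_P$ map each point of $[0,1]$ to the nearest point of $P$, with ties broken downward. This map is increasing, so $r_P\circ S_Y$ agrees a.e.\ with a survival function taking values in $P$. A \emph{rounding} of $Y$ on $P$ is a variable $\hat Y$ that has this survival function and is comonotonic with $Y$. Recall that
\[
\int_\R|S_Y-S_Z|\dd x=\|q_Y-q_Z\|_1\le\E|Y-Z|,
\]
with equality for comonotonic pairs. Therefore
\begin{equation}\label{eq:round}
\E|Y-\hat Y|=\Delta_P(Y),\qquad|\Delta_P(Y)-\Delta_P(Z)|\le\E|Y-Z| .
\end{equation}

\subsection{Which bets must be checked}

We measure the size of a position by its Gini deviation
\[
\Gamma(Y)=\int_\R S_Y(1-S_Y)\dd x=\int_0^1(1-2t)q_Y(t)\dd t .
\]
This is half the mean absolute difference of two independent copies of $Y$, so $\E|Y-\E[Y]|\le2\Gamma(Y)$. Let $\cB_n$ be the set of \emph{normalized} bets, those with $\E[Y_i]=0$ for all $i$ and $\sum_i\Gamma(Y_i)=1$. Centering and scaling turn any nonconstant bet into a normalized one, without changing the sign of its cost. Define
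\[
d(\mathbf X,\mathbf Y)=\sum_{i=1}^n\|q_{X_i}-q_{Y_i}\|_1,\qquad
\bar d(\mathbf X,\mathbf Y)=\Big\|\sum_{i=1}^n(q_{X_i}-q_{Y_i})\Big\|_1 .
\]
The pseudometric $d$ is the sum of the Wasserstein distances between the marginals. The smaller pseudometric $\bar d$ suits identical agents, whose total cost depends only on the sum of the quantile functions.

\begin{theorem}\label{th:dense}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] For every $\mathbf X\in\cB_n$ and $\varepsilon>0$, there are polynomials $h_1,\dots,h_n\in\cH$ with $|h_i'-1|\le\varepsilon$ on $[0,1]$ such that the market is unstable and every profitable $\mathbf Y\in\cB_n$ satisfies $d(\mathbf X,\mathbf Y)<\varepsilon$.
\item[(ii)] Statement (i) holds with $h_1=\dots=h_n$ if $d$ is replaced by $\bar d$.
\item[(iii)] A set $\mathcal T\subseteq\cB_n$ contains a profitable bet for every unstable market with polynomial distortions if and only if $\mathcal T$ is dense in $(\cB_n,d)$.
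\end{enumerate}
\end{theorem}

The proof uses bets whose probability levels determine their stakes. For an integer $L\ge1$, let
\[
\Sigma_L=\{s\in\{-L,\dots,L\}^n:s_1+\dots+s_n=0\}.
\]
Call a bet $\mathbf V$ \emph{generic} if it takes values in some $\Sigma_L$ and the numbers $p_s=\p(\mathbf V=s)$, $s\in\Sigma_L$, are linearly independent over $\mathbb Q$. In particular, they are all positive.

\begin{lemma}\label{lem:generic}
Let $n\ge3$, and let $\mathbf V$ be a generic bet with normalization $\mathbf V^*$. Let $P_i$ be the range of $S_{V_i}$, let $P=\bigcup_iP_i$, and let $\mathbf Y\in\cB_n$.
\begin{enumerate}
\item[(a)] If every $S_{Y_i}$ takes values in $P$, then $\bar d(\mathbf Y,\mathbf V^*)=0$.
\item[(b)] If every $S_{Y_i}$ takes values in $P_i$, then $d(\mathbf Y,\mathbf V^*)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $z_1,\dots,z_n:\{-L,\dots,L\}\to\mathbb Q$ satisfy $\sum_i\E[z_i(V_i)]=0$. We claim that
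\begin{equation}\label{eq:rigid}
\sum_{i=1}^nz_i(0)=0\quad\text{and}\quad z_i(a)=z_i(0)+\theta a\quad\text{for some $\theta$ and all $i,a$.}
\end{equation}
By linear independence, $\sum_iz_i(s_i)=0$ for every $s\in\Sigma_L$. The point $s=0$ gives the first assertion. Let $y_i=z_i-z_i(0)$. Points with two nonzero coordinates give $y_i(a)=-y_j(-a)$ for $i\ne j$. Since $n\ge3$, all the $y_i$ equal one odd function $y$. The points $(a,1,-a-1,0,\dots,0)$ then give $y(a+1)=y(a)+y(1)$ for $0\le a<L$. This proves \eqref{eq:rigid}.

(a) Let $C_1,\dots,C_M$ be the open intervals between consecutive points of $P$. Identify the functions that are constant on each $C_k$ with vectors in $\R^M$. Such a function $f$ is a constant plus a linear combination of the indicators $\id_{\{t<\pi\}}$ with $\pi\in P\cap(0,1)$. If $\pi=S_{V_i}(a)$, this indicator equals $\id_{\{q_{V_i}(t)>a\}}$. Hence
\[
f=\sum_{i=1}^nz_i\circ q_{V_i}\quad\text{a.e.}
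\]
for some functions $z_i$, which can be chosen rational if $f$ is rational. By \eqref{eq:rigid}, every rational $f$ with $\int_0^1f\dd t=0$ is a multiple of $\sum_iq_{V_i}$.

Write $Y_i=q_{Y_i}(U_i)$ with $U_i$ uniform, and consider
\[
\mathcal N=\Big\{(f_1,\dots,f_n)\in(\R^M)^n:\sum_{i=1}^nf_i(U_i)=0\text{ a.s.}\Big\}.
\]
This space is defined by linear equations with coefficients $0$ and $1$, one for each box $C_{k_1}\times\dots\times C_{k_n}$ charged by $(U_1,\dots,U_n)$. It therefore has a rational basis. For a basis element, $\sum_if_i$ is rational with integral zero, so it is a multiple of $\sum_iq_{V_i}$. By linearity this holds throughout $\mathcal N$, which contains $(q_{Y_1},\dots,q_{Y_n})$. Since $\sum_i\E[V_i]=0$, the function $\sum_iq_{V_i^*}$ is a positive multiple of $\sum_iq_{V_i}$. Thus $\sum_iq_{Y_i}=\theta\sum_iq_{V_i^*}$ for some $\theta$. Integrating against $1-2t$ gives $\theta=1$.

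(b) The sets $P_i\cap(0,1)$ are pairwise disjoint. Otherwise $S_{V_i}(a)=S_{V_j}(b)\in(0,1)$ for some $i\ne j$. The functions $z_i=\id_{(a,\infty)}$, $z_j=-\id_{(b,\infty)}$ and $z_k=0$ for $k\ne i,j$ then contradict \eqref{eq:rigid}, because $n\ge3$. Consequently, the step functions $q_{Y_i}-q_{V_i^*}$ have disjoint sets of jumps. They sum to zero by (a), so each is constant. Each has integral zero, so each vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
We prove (i) and (ii) together, and may assume $\varepsilon<1$.

\emph{Step 1: approximation.} For a large integer $K$, let $V_i^0=\lfloor KX_i\rfloor$ for $i<n$ and $V_n^0=-\sum_{i<n}V_i^0$. Then $\mathbf V^0$ takes values in some $\Sigma_L$, and $\mathbf V^0/K\to\mathbf X$ uniformly as $K\to\infty$. Generic laws are dense among the laws on $\Sigma_L$, since the others lie in countably many proper hyperplane sections of the simplex. Normalization is $d$-continuous at nonconstant bets. Hence there is a generic $\mathbf V$ with $d(\mathbf X,\mathbf V^*)<\varepsilon/2$. In the notation of Lemma~\ref{lem:generic}, put $Q_i=P_i$ and $d_*=d$ for (i), and put $Q_i=P$ and $d_*=\bar d$ for (ii).

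\emph{Step 2: compactness.} Let $D(\mathbf Y)=\sum_i\Delta_{Q_i}(Y_i)$. We claim that there is an $\eta>0$ such that
\begin{equation}\label{eq:eta}
\mathbf Y\in\cB_n\ \text{ and }\ D(\mathbf Y)\le\eta\quad\Longrightarrow\quad d_*(\mathbf Y,\mathbf V^*)<\varepsilon/2 .
\end{equation}
Otherwise there are $\mathbf Y^k\in\cB_n$ with $D(\mathbf Y^k)\to0$ and $d_*(\mathbf Y^k,\mathbf V^*)\ge\varepsilon/2$. Round $Y_i^k$ on $Q_i$. The quantile function of $\hat Y_i^k$ is a vector $f_i^k\in\R^M$, and $\hat Y_i^k=f_i^k(\xi_i^k)$ for an index $\xi_i^k\in[M]$ with $\p(\xi_i^k=j)=|C_j|$. By \eqref{eq:round}, $\E|\hat Y_i^k|\le2+D(\mathbf Y^k)$, so the vectors $f_i^k$ are bounded.

Pass to a subsequence along which $f_i^k\to f_i$ and the law of $(\xi_1^k,\dots,\xi_n^k)$ on $[M]^n$ converges. Let $(\xi_1,\dots,\xi_n)$ have the limit law, and put $Y_i=f_i(\xi_i)$. Then $q_{Y_i}=f_i$ a.e., the function $S_{Y_i}$ takes values in $Q_i$, and $d(\mathbf Y^k,\mathbf Y)\to0$. Moreover,
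\[
\E\Big|\sum_iY_i\Big|=\lim_k\E\Big|\sum_i\hat Y_i^k\Big|\le\lim_kD(\mathbf Y^k)=0 .
\]
Thus $\mathbf Y\in\cB_n$, and Lemma~\ref{lem:generic} gives $d_*(\mathbf Y,\mathbf V^*)=0$, a contradiction.

\emph{Step 3: the distortions.} The function $\dist(t,Q_i)/(t(1-t))$ extends continuously to $[0,1]$. By the Weierstrass theorem, there are polynomials $\phi_i$ with
\[
\dist(t,Q_i)-\eta\,t(1-t)\le\phi_i(t)\le\dist(t,Q_i)-\frac\eta2\,t(1-t),\qquad t\in[0,1].
\]
For (ii), choose them all equal. Let $h_i(t)=t+\kappa\phi_i(t)$, with $\kappa>0$ so small that $|h_i'-1|\le\varepsilon$ for all $i$. Then $h_i\in\cH$. The cost of $\mathbf Y\in\cB_n$ is $\kappa\sum_i\int_\R\phi_i(S_{Y_i})\dd x$, which lies between $\kappa(D(\mathbf Y)-\eta)$ and $\kappa(D(\mathbf Y)-\eta/2)$. Since $D(\mathbf V^*)=0$, the bet $\mathbf V^*$ is profitable. Any profitable $\mathbf Y\in\cB_n$ has $D(\mathbf Y)<\eta$, so \eqref{eq:eta} and Step 1 give $d_*(\mathbf X,\mathbf Y)<\varepsilon$.

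(iii) Density is necessary by (i). It is sufficient because, for polynomial distortions, the cost is Lipschitz with respect to $d$.
\end{proof}

For two agents, the one-parameter family of normalized Bernoulli bets detects every unstable market. For three agents, no proper $d$-closed subset of $\cB_3$ does, even if the agents are almost risk neutral.

\subsection{The effect of one kink}

For continuous piecewise-linear distortions with $h_3$ concave, Theorem~\ref{th:crit} reduces stability to a convex quadratic program, and hence decides it in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this is lost as soon as $h_3$ may have one convex kink.

\begin{theorem}\label{th:np}
Let $h_1,h_2,h_3\in\cH$ be continuous and piecewise linear, with rational breakpoints and values given in binary. Deciding whether the market is stable is coNP-complete. For any fixed rational $\varepsilon\in(0,1)$, it remains so when all slopes lie in $[1-\varepsilon,1+\varepsilon]$ and $h_3$ is concave on each of $[0,1/2]$ and $[1/2,1]$.
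\end{theorem}

\begin{proof}
\emph{Membership.} Partition $[0,1]$ into consecutive intervals $C_1,\dots,C_M$ on which every $h_i$ is affine, and let $\sigma_i(j)$ be the slope of $h_i$ on $C_j$. Take a profitable bet, scaled so that $|X_i|\le1$. Write $X_i=q_{X_i}(U_i)$, and let $\xi_i$ be the index of the interval containing $U_i$. Let $T\subseteq[M]^3$ be the support of $\xi=(\xi_1,\xi_2,\xi_3)$. For $k\in T$, put $p_k=\p(\xi=k)$ and $x_{ik}=\E[X_i\mid\xi=k]$. These numbers satisfy
\begin{gather}
p_k\ge0,\qquad\sum_{k\in T:\,k_i=j}p_k=|C_j|\quad\text{for all }i,j;\label{eq:p}\\
\sum_{i=1}^3x_{ik}=0,\qquad|x_{ik}|\le1,\qquad x_{ik}\ge x_{il}\ \text{ whenever }k_i<l_i .\label{eq:x}
\end{gather}
The cost of the bet is $\sum_{k\in T}\sum_ip_k\sigma_i(k_i)x_{ik}$. Conversely, any solution of \eqref{eq:p} and \eqref{eq:x} defines a bet with outcomes $(x_{1k},x_{2k},x_{3k})$ and probabilities $p_k$. Its cost is given by the same expression, because the outcomes with $k_i=j$ occupy the quantile levels $C_j$ of component $i$. For fixed $T$, this bilinear expression attains its minimum at a pair of vertices of the rational polytopes \eqref{eq:p} and \eqref{eq:x}. These vertices, together with $T$, form a certificate of instability of polynomial size.

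\emph{Hardness.} We reduce from the NP-complete problem \textsc{Partition} \citep{GJ79}: given positive integers $w_1,\dots,w_m$ with sum $N$, decide whether some of them sum to $N/2$. Define the grids
\[
P=\{(w_1+\dots+w_k)/N:0\le k\le m\},\qquad Q=\{0,1/2,1\},\qquad O=\{0,1\}.
\]
With $\kappa=\varepsilon/2$, let
\begin{gather*}
h_1(t)=t+\kappa\dist(t,P),\qquad\tilde h_2(t)=t-\kappa\dist(t,P),\\
h_3(t)=t+\kappa\Big(\dist(t,Q)-\frac{\dist(t,O)}{N+1}\Big).
\end{gather*}
These distortions have the stated slopes and shape. The lengths of systems with endpoints in $P$ are exactly the subset sums of the $w_k$, divided by $N$.

If a partition exists, then such a system $I$ has $|I|=G(I)=1/2$. Since $h_3(1/2)<1/2$, the bet given by \eqref{eq:ladder} and $X_3=\id_{\{U\in I\}}$ is profitable.

Suppose that no partition exists. Then the length of every system with endpoints in $P$ differs from $1/2$ by at least $1/(2N)$. Write an arbitrary bet as $(Y,-Z,X)$ with $Z=Y+X$. Its cost is
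\begin{equation}\label{eq:cost}
\kappa\Big(D-\frac{\Delta_O(X)}{N+1}\Big),\qquad\text{where }D=\Delta_P(Y)+\Delta_P(Z)+\Delta_Q(X).
\end{equation}
Round $X$ on $Q$. After shifting $X$ and $Z$ by the same constant, we have $\hat X=\theta\id_A$ with $\theta\ge0$ and $\p(A)=1/2$. Let $Z'=Y+\theta\id_A$. By \eqref{eq:round},
\[
\Delta_P(Y)+\Delta_P(Z')\le D,\qquad\Delta_O(X)\le\theta/2+D .
\]
We claim that $D\ge\theta/(2N)$. We may assume $\theta>0$. For $s\in[0,\theta)$ and $k\in\mathbb Z$, put $a_k=S_Y(s-k\theta)$ and $b_k=S_{Z'}(s-k\theta)$. Since $Y\le Z'\le Y+\theta$, we have $a_k\le b_k\le a_{k+1}$, and
\[
\sum_k(b_k-a_k)=\sum_k\p\big(A\cap\{s-(k+1)\theta<Y\le s-k\theta\}\big)=\frac12 .
\]
For all but finitely many $k$, we have $a_k=b_k\in\{0,1\}$. Since $r_P$ is increasing, the remaining intervals $[r_P(a_k),r_P(b_k)]$ form a system with endpoints in $P$. Therefore
\[
\sum_k\big(\dist(a_k,P)+\dist(b_k,P)\big)\ge\frac1{2N}.
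\]
Integrating over $s\in[0,\theta)$ gives $\Delta_P(Y)+\Delta_P(Z')\ge\theta/(2N)$, which proves the claim. Hence $\Delta_O(X)\le(N+1)D$, and the cost \eqref{eq:cost} is nonnegative. The market is thus stable exactly when no partition exists.
\end{proof}

The reduction also explains the role of concavity in Theorem~\ref{th:crit}. Finding the best system of a prescribed length can be a subset-sum problem. Against a concave distortion, only the concave envelope $c$ of these optimal values matters, and the taut string computes that envelope directly.

\section{Conclusion}\label{sec:6}

We have studied how far the two-agent no-gambling condition extends for bounded signed allocations. Two arbitrary agents who cannot profit from betting with each other determine a concave threshold, the rearranged taut string of their corridor. Agents with concave distortions can join them safely exactly when they dominate it (Theorem~\ref{th:crit}). For a mirror pair, the dual of the threshold gives the whole inf-convolution (Theorem~\ref{th:mirror}). With three arbitrary agents, a family of test bets must be dense (Theorem~\ref{th:dense}), and the piecewise-linear problem is coNP-complete (Theorem~\ref{th:np}).

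Two questions are left open. For a general pair and a nonconstant aggregate risk, Theorem~\ref{th:red} gives only a lower bound on the value. Also, our reduction uses numbers written in binary, so it does not decide whether the three-agent problem is strongly coNP-hard.

\appendix

\section{Proof of Lemma~\ref{lem:rearr}}\label{app}

Let $h_{\mathrm s}(t)=h(t)-\int_0^th'(u)\dd u$. This function is increasing, with $h_{\mathrm s}(0)=0$, $h_{\mathrm s}(1)=s_h$ and $h_{\mathrm s}'=0$ a.e. If $|I|=0$, then $h[I]=0$. Otherwise,
\[
h[I]=h_{\mathrm s}[I]+\int_Ih'\dd t\le h^\downarrow(|I|).
\]

For the converse, choose a step function $v\ge0$ with $\|v-h'\|_1\le\varepsilon/4$. Then choose $\delta\in(0,p_1)$ with $\delta(1+\|v\|_\infty)\le\varepsilon/2$. By the Vitali covering theorem, there are finitely many disjoint closed intervals, of total length at least $1-\delta$, on each of which the increment of $h_{\mathrm s}$ is at most $\delta$ times the length. The closures of the complementary intervals form a system $J$ with $|J|\le\delta$ and $h_{\mathrm s}[J]\ge s_h-\delta$.

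Enlarge $J$ continuously by sweeping through the remaining intervals of constancy of $v$, in decreasing order of $v$. Let $I_k$ be the system reached when the total length is $p_k$. These systems are nested, and $h_{\mathrm s}[I_k]\ge h_{\mathrm s}[J]$. Any set $E$ with $|E|=p_k$ contains a subset of measure $p_k-|J|$ outside $J$. The integral of $v$ over that subset is at most $\int_{I_k\setminus J}v\dd t$. Hence $\int_{I_k}v\dd t\ge\int_Ev\dd t-\delta\|v\|_\infty$. Replacing $v$ by $h'$ on both sides and maximizing over $E$, we obtain
\[
h[I_k]\ge s_h-\delta+\max_{|E|=p_k}\int_Eh'\dd t-\delta\|v\|_\infty-\frac\varepsilon2\ge h^\downarrow(p_k)-\varepsilon .
\]
This completes the proof. \qed

\end{document}
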